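# How Much Privacy Do Public Samples Add to Shuffled Gradient Methods?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last-iterate privacy of noisy shuffled gradient methods on smooth convex losses. Existing analyses charge the last private sample of an epoch the price of a full Gaussian mechanism. Jiang, Sharma, Wu and Joshi lower this price by ending each epoch with noisy steps on public data. For a fixed data order and any number of public steps, we determine the worst-case Rényi privacy loss. Our bounds match up to universal constants at the learning rates of Jiang et al., and up to one logarithm at larger ones. The loss depends on the dimension $d$ through a term of order $\sqrt d$, which we attain with a log-sum-exp loss over an error-correcting code. If only the gradient sensitivity is bounded, this term grows to order $d$, and our bounds again match. At learning rate $1/(nL)$ and a constant number of epochs, public steps reduce the required noise variance by only a constant factor for $d\lesssim n^2\rho$, where $\rho=\epsilon^2/\log(1/\delta)$. The factor $n$ suggested by the existing analysis is reached exactly when $d\gtrsim n^3\rho$.

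## 1 Introduction

In private convex empirical risk minimization, we are given a dataset $\mathsf D=\{\mathbf d_1,\dots,\mathbf d_n\}$ and wish to solve

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f(x;\mathbf d_i)+\psi(x)$$

under differential privacy (DP). The losses are convex, $L$-smooth and $G$-Lipschitz, and $\psi$ is a convex regularizer. Jiang, Sharma, Wu and Joshi [1] study *DP-ShuffleG*. It makes $K$ passes over the data with learning rate $\eta$, adds $\mathcal N(0,\sigma^2I)$ noise to every gradient, and releases the final model.

Their analysis uses privacy amplification by iteration (PABI) [2], in which a sample is hidden by the noise added after its gradient is computed. The last sample of an epoch has only one such noise vector. This leads to the order-$\alpha$ Rényi bound $2\alpha KG^2/\sigma^2$, which [1, Appendix E.2] describes as tight for fixed orders. Applying PABI across epochs is known to improve the factor $K$ to $1+K/n$ [2, 3, 6]. The leading $1$, which is the cost of the last sample, remains in every general bound we know. So we first ask:

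> *How well is a sample protected by the noise added before it is used?*

For linear losses, the output is Gaussian and earlier noise is as good as later noise. A nonlinear loss, however, is evaluated at the noisy iterate. It can imprint a pattern on the earlier noise, and an adversary who knows the loss can search for that pattern.

**The worst-case privacy loss.** We show that, for $\eta\le 1/(nL)$ and under the conditions of Theorem 3.1, the worst-case loss of one fixed-order epoch is

$$\Theta\left(\alpha\min\left\{\frac{G^2}{\sigma^2},\ \ \frac{G^2}{n\sigma^2}+\frac{\eta LG}{\sigma}\sqrt{\frac dn}\right\}\right).$$

In low dimension the last sample is as private as the first. In very high dimension, earlier noise does not help it at all.

The main algorithm of [1], *Interleaved-ShuffleG*, follows $n_d$ private steps with $n-n_d$ noisy public steps. This divides the PABI bound by $m=n-n_d+1$. A ratio of two upper bounds need not reflect a real gain, which raises a second question:

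> *By how much do public steps reduce the noise that privacy actually requires?*

**Our Contributions:**

1. **Matching bounds for Lipschitz losses.** Theorem 3.1 gives the worst-case loss as a function of $n,d,m,K,\eta$ and $\sigma$. The lower bound is an explicit construction, and the attack only evaluates gradient norms at the released model.
2. **Matching bounds under bounded sensitivity.** Theorem 3.2 treats the weaker assumption used in much of the PABI literature. PABI gives the same bound for the two classes, but their true privacy losses differ polynomially.
3. **The value of public data.** Corollary 4.1 gives the least noise needed for $(\epsilon,\delta)$-DP, up to constants, for every number of public steps.

### 1.1 Related Work

**PABI.** Feldman et al. [2] introduced PABI. Later work treats cyclic batches on bounded domains, under strong convexity, in $f$-DP, and with proximal steps [3, 4, 5, 6]. These bounds are dimension-free, and each pays for a full Gaussian mechanism on the last batch. We determine when that payment is necessary.

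**Earlier noise.** The closest results are the shift Harnack inequalities of Wang [7] and Altschuler and Chewi [8]. When the two candidate gradients differ by a *constant* vector, [8, Theorem 3.2] yields the bound $O(\alpha G^2\sigma^{-2}(1/n+\eta L))$. Our lower bounds show that this fails for general losses. Divergence formulae for state-dependent shifts of diffusions appear in [9]. In privacy, earlier randomness has been used for one step from a random initialization [10] and in a Gaussian surrogate for least squares [11]. Jacobian terms also arise in objective perturbation, where they can depend on the dimension [12, 13].

**Techniques.** We use the Gaussian change of variables behind Ramer's formula [14], and Wang's passage from integration by parts to a Harnack inequality [7]. Our $\sqrt d$ bounds are inspired by the results of Ball [15] and Nazarov [16] on the Gaussian surface area of convex sets, where polytopes with many facets are extremal.

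**Public data and shuffling.** Minimax limits on learning with public data are proved in [17, 18]. Lower bounds for shuffling when all iterates are released appear in [19]. Neither line of work determines the last-iterate privacy of the algorithms studied here.

## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Delta$ for the Laplacian. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote positive universal constants. The Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$. Datasets are adjacent if they differ in one sample. An algorithm is $(\epsilon,\delta)$-DP if its output laws on adjacent datasets satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$.

**Algorithm 1** (from [1]). Fix $n\ge2$ and $n_d\in\{1,\dots,n\}$. Starting from a fixed point $x$, repeat the following for $K$ epochs, and then release $x$.

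1. Choose a permutation $\pi$ of $\{1,\dots,n\}$.
2. For $i=1,\dots,n$, set $x\leftarrow x-\eta(\nabla f(x;\mathbf q_i)+\mathcal N(0,\sigma^2I))$. Here $\mathbf q_i=\mathbf d_{\pi_i}$ for $i\le n_d$, and $\mathbf q_i$ is a public sample for $i>n_d$.
3. Set $x\leftarrow\arg\min_y\{n\psi(y)+\|y-x\|^2/(2\eta)\}$.

The permutation is fixed in advance (Incremental Gradient, IG), drawn uniformly once (Shuffle Once, SO), or redrawn in every epoch (Random Reshuffling, RR). Throughout, we write

$$g=G/\sigma,\qquad h=\eta L,\qquad m=n-n_d+1 .$$

Thus $m=1$ is DP-ShuffleG and $m>1$ is Interleaved-ShuffleG. The convergence analysis of [1] requires $h\le1/n$.

**Assumption 2.1 (Convexity and smoothness).** All losses are convex and $L$-smooth, and $\psi$ is proper, closed and convex.

**Assumption 2.2 (Lipschitz losses).** All losses are $G$-Lipschitz.

**Assumption 2.3 (Bounded sensitivity).** At every point, the gradients of any two private losses differ by at most $2G$ in norm.

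Assumption 2.2 is the one made in [1], and it implies Assumption 2.3. Let $\mathsf{RDP}(\alpha)$ be the supremum of $D_\alpha$ between the outputs of Algorithm 1 on adjacent datasets. The supremum ranges over all losses, regularizers, public samples and initial points allowed by the assumptions in force.

## 3 The Privacy Loss of Shuffled Gradient Methods

### 3.1 Lipschitz Losses

Define

$$R_{\rm Lip}=\frac{Kg^2}{n}+\min\Bigg\{\underbrace{\frac{g^2}{m}}_{\text{later noise}},\ \underbrace{hg^2}_{\text{contraction}}+\underbrace{hg\sqrt{d/n}}_{\text{curvature}}\Bigg\}.$$

**Theorem 3.1 (Privacy loss for Lipschitz losses).** *Suppose Assumptions 2.1 and 2.2 hold and $1<\alpha\le1/(400h)$.*

*(a) For IG, SO and RR,*

$$\mathsf{RDP}(\alpha)\lesssim\alpha\left(\frac{Kg^2}n+\min\left\{\frac{g^2}m,\ hg^2\log(2+nh)+hg\sqrt{d/n}\right\}\right).$$

*(b) For IG, if $R_{\rm Lip}\ge2h^2$, then $\mathsf{RDP}(\alpha)\gtrsim\alpha R_{\rm Lip}$.*

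The bounds match when $h\le1/n$. In that range, the condition in (b) only excludes privacy losses of order $\alpha/n^2$ or less. The proofs are in Appendices C and D.

**The contraction term.** Gradient steps can erase noise that is more than $1/h$ steps old. At most about $1/h$ earlier noise vectors are therefore guaranteed to protect a sample.

**The curvature term.** Rescale the noise to unit variance, so that a gradient step is $x\mapsto x-\nabla u(x)$ with $u$ convex, $g$-Lipschitz and $h$-smooth. Besides moving the iterate, this map distorts volume, at a privacy cost of about $\mathbb E\|\nabla^2u\|_F^2$. For $X\sim\mathcal N(0,nI)$, convexity and Stein's lemma give

$$\mathbb E\|\nabla^2u(X)\|_F^2\le h\,\mathbb E\Delta u(X)=\frac hn\,\mathbb E\langle X,\nabla u(X)\rangle\le hg\sqrt{d/n}.$$

The upper bound extends this calculation to the non-Gaussian law produced by arbitrary earlier losses, without any bound on third derivatives. The lower bound needs a loss that makes both inequalities tight and whose imprint survives the later noise. A log-sum-exp over the words of a good linear code has these properties.

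### 3.2 Losses with Bounded Sensitivity

**Theorem 3.2 (Privacy loss under bounded sensitivity).** *Suppose Assumptions 2.1 and 2.3 hold and $1<\alpha\le1/(400h)$. For IG,*

$$\mathsf{RDP}(\alpha)\asymp\alpha R_{\rm sen},\qquad R_{\rm sen}=\frac{Kg^2}n+\min\left\{\frac{g^2}m,\ hg^2+h^2d\right\}.$$

*The upper bound also holds for SO and RR.*

### 3.3 Secret Orders and Unregularized Objectives

For $K>1$, the lower bounds above use a strong quadratic regularizer. They also use a known order. The next result, proved in Appendix E, shows what changes without these choices.

**Proposition 3.3.** *Let $4\le\alpha\le1/(400h)$.*

*(a) For DP-ShuffleG with SO or RR, $\mathsf{RDP}(\alpha)\ge c\alpha R-2\log n$. Here $R$ is $R_{\rm Lip}$ or $R_{\rm sen}$, according to the assumption in force.*

*(b) If we restrict to $\psi=0$ and $h\le1/n$, then Theorem 3.1 holds with $d/n$ replaced by $d/(nK)$ throughout.*

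## 4 The Value of Public Data

Because the Rényi bounds match over a range of orders, they also determine the noise needed for $(\epsilon,\delta)$-DP. Let $\sigma_*$ be the infimum of the noise levels at which Algorithm 1 with IG is $(\epsilon,\delta)$-DP on every allowed instance.

**Corollary 4.1 (Least noise).** *Let $\epsilon\le1$ and $\delta\le\min\{\epsilon^2,\delta_0\}$, where $\delta_0>0$ is a universal constant. Put $\rho=\epsilon^2/\log(1/\delta)$ and suppose $h\le\epsilon/(1200\log(1/\delta))$.*

*(a) Under Assumptions 2.1 and 2.2, if $h\le1/n$, then*

$$\sigma_*^2\asymp\frac{G^2}{n\rho}\left(K+\min\left\{\frac nm,\ \frac{h^2d}{\rho}\right\}\right).$$

*(b) Under Assumptions 2.1 and 2.3,*

$$\sigma_*^2\asymp\frac{G^2}{\rho}\cdot\begin{cases}K/n+\min\{1/m,\,h\}&\text{if }h^2d\le c\rho,\\ K/n+1/m&\text{if }h^2d\ge C\rho.\end{cases}$$

See Appendix E for the proof. Table 1 illustrates part (a).

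| Dimension | DP-ShuffleG, as calibrated in [1] | DP-ShuffleG, least noise | Interleaved-ShuffleG ($n_d=n/2$), least noise |
|---|---|---|---|
| $d\le n^2\rho$ | $1$ | $1/n$ | $1/n$ |
| $n^2\rho\le d\le n^3\rho$ | $1$ | $d/(n^3\rho)$ | $1/n$ |
| $d\ge n^3\rho$ | $1$ | $1$ | $1/n$ |

*Table 1: Noise variance in units of $G^2/\rho$, up to constants, for $\eta=1/(nL)$ and $K=O(1)$.*

**Comparison with Interleaved-ShuffleG.** In the setting of part (a), making half of the steps public reduces the required variance by a factor of order

$$1+\frac1K\min\left\{n,\ \frac{h^2d}\rho\right\}.$$

This factor is $O(1)$ for $d\le n^2\rho$. Up to logarithms, that is the whole range in which the optimal worst-case excess risk $\widetilde\Theta(\sqrt d/(n\epsilon))$ [20] is nontrivial. In this range, the factor $n$ between the two calibrations in [1] comes from the analysis.

**When public steps help.** The gain is real once $d\gg K\rho/h^2$ and $K\ll n$, and no better accounting can remove it. The contraction term shows that public steps can also reduce the Rényi loss in low dimension when $h\gg K/n$. Such learning rates lie outside the range analyzed in [1].

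## 5 Conclusion

We have characterized how well earlier noise protects a sample in noisy shuffled gradient methods. The protection decays as the dimension grows, at a rate that depends on whether the gradients themselves are bounded or only their differences. The matching lower bounds show how far the privacy analysis of [1] can be improved and when its public steps are needed.

## Appendix A. Limitations

Our constants are far from optimized, so the bounds are not a practical accountant. We do not treat orders above $1/(400h)$. For Lipschitz losses and $h\gg1/n$, a gap of $\log(2+nh)$ remains in one term. For secret orders, the lower bound loses an additive $2\log n$.

We do not derive excess-risk bounds from [1, Theorem 3.7], because its noise term is too small when $nh\ll1$. To see this, let every loss be $\frac L2\|x\|^2$, take $\psi=0$, start at $0$, and run $K=\lceil1/(nh)\rceil$ epochs. The expected excess risk is $\frac L2d\eta^2\sigma^2\sum_{i=0}^{nK-1}(1-h)^{2i}\ge\eta d\sigma^2/5$, whereas that theorem gives $O(nh(1+\log K)\cdot\eta d\sigma^2)$. None of our results relies on it.

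## Appendix B. Preliminaries

**Rescaling.** Replace $x$ by $x/(\eta\sigma)$ and each loss $f$ by $u(x)=f(\eta\sigma x)/(\eta\sigma^2)$. Within an epoch, the iterates become

$$X_t=X_{t-1}-\nabla u_t(X_{t-1})+\xi_t,\qquad \xi_t\sim\mathcal N(0,I).\tag{1}$$

Each $u_t$ is convex and $h$-smooth, and $G$ becomes $g$. Gradient steps with $h\le1$ and proximal steps are both 1-Lipschitz.

**Rényi divergence.** $D_\alpha$ is nondecreasing in $\alpha$, additive over products, and nonincreasing under post-processing. It is jointly quasi-convex, and jointly lower semicontinuous under weak convergence [21]. From [22], a bound $\mathsf{RDP}(\alpha)\le r$ implies $(r+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP, and for $\alpha\ge2$,

$$D_\alpha(P\|P'')\le\tfrac32D_{2\alpha}(P\|P')+D_{2\alpha-1}(P'\|P'').\tag{2}$$

**Theorem B.1 (PABI [2, Theorem 22]).** *Let $X_t=\phi_t(X_{t-1})+\xi_t$ and $X_t'=\phi_t'(X'_{t-1})+\xi_t'$ have the same starting point, standard Gaussian noise, and 1-Lipschitz maps. Put $s_t=\sup_x\|\phi_t(x)-\phi'_t(x)\|$. If $a_t\ge0$ and $\sum_{i\le t}a_i\le\sum_{i\le t}s_i$ for all $t\le T$, with equality at $T$, then $D_\alpha(X_T\|X_T')\le\frac\alpha2\sum_ta_t^2$.*

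**Gaussian facts.** Let $W\sim\mathcal N(0,kI)$. For a vector field $V$ with Jacobian $DV$, write

$$\partial_k^*V=\langle W,V(W)\rangle/k-\operatorname{tr}DV(W).$$

We use three standard facts.

- Stein's lemma: $\mathbb E\langle\nabla F,V\rangle=\mathbb E[F\,\partial_k^*V]$.
- Concentration: $\log\mathbb Ee^{\lambda F}\le\lambda\mathbb EF+k\lambda^2/2$ for 1-Lipschitz $F$.
- The log-Sobolev inequality: $\operatorname{Ent}(F^2):=\mathbb E[F^2\log(F^2/\mathbb EF^2)]\le2k\,\mathbb E\|\nabla F\|^2$.

## Appendix C. Proof of the Upper Bounds

The main step concerns the last sample of a sequence.

**Proposition C.1 (Last sample).** *Run (1) for $N\ge2$ steps from a fixed point. Let $P$ and $P'$ be the laws of $X_N$ when the last loss is $u$ and $u'$, where $\|\nabla u-\nabla u'\|\le2g$. For $1<\alpha\le1/(100h)$,*

$$D_\alpha(P\|P')\lesssim\alpha\big(g^2/N+hg^2+h^2d\big).$$

*If all losses are $g$-Lipschitz, then also*

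$$D_\alpha(P\|P')\lesssim\alpha\big(g^2/N+hg^2\log(2+Nh)+hg\sqrt{d/N}\big).$$

**Notation.** Put $T=N-1$ and $\tau=\min\{T,\lfloor1/(4h)\rfloor\}$. Then $h\tau\le1/4$ and $1/\tau\le1/T+8h$. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$, and let $H_t=\nabla^2u_t(X_{t-1})$.

We may assume that all losses are $C^\infty$. Indeed, mollifying them with a common kernel preserves the hypotheses and approximates their gradients uniformly. Lower semicontinuity then passes the bound to the limit.

**Roadmap.** Section C.1 gives two tools. Section C.2 bounds the curvature of a loss at $X_T$. Section C.3 proves Proposition C.1, and Section C.4 treats $K$ epochs.

### C.1 Useful Lemmas

**Lemma C.2.** *Let $W\sim\mathcal N(0,kI)$, and let $V$ be $C^1$ with $\|DV\|\le1/2$ everywhere. Then*

$$\mathbb E\exp\big(\partial_k^*V-\|V\|^2/(2k)-\|DV\|_F^2\big)\le1.$$

*Proof.* The map $w\mapsto w-V(w)$ is a diffeomorphism. Changing variables gives

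$$\mathbb E\big[\det(I-DV)\,e^{\langle W,V\rangle/k-\|V\|^2/(2k)}\big]=1.$$

For $\|M\|\le1/2$ and $j\ge2$, we have $|\operatorname{tr}M^j|\le2^{2-j}\|M\|_F^2$. Hence $\log\det(I-M)=-\sum_{j\ge1}\operatorname{tr}M^j/j\ge-\operatorname{tr}M-\|M\|_F^2$. ∎

Consider a window of steps $t_0+1,\dots,t_0+k$, and let $W$ be the sum of its noise vectors. Then $W\sim\mathcal N(0,kI)$ is independent of $\mathcal F_{t_0}$ and of the residuals $\xi_t-W/k$, jointly. Conditionally on these, each $X_t$ in the window is a smooth function of $W$. We always apply Stein's lemma and Lemma C.2 under this conditioning.

**Lemma C.3.** *The Jacobians $J_t=\partial X_t/\partial W$ are $\mathcal F_t$-measurable, satisfy $\|J_t\|\le1$, and obey*

$$I=J_{t_0+k}+\sum_{t=t_0+2}^{t_0+k}H_tJ_{t-1}.$$

*Proof.* We have $J_{t_0}=0$ and $J_t=(I-H_t)J_{t-1}+I/k$, with $\|I-H_t\|\le1$. This gives the first two claims. Summing the recursion gives the third. ∎

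### C.2 Curvature at a Noisy Iterate

**Lemma C.4.** *Suppose $u_1,\dots,u_T$ and $\bar u$ are convex, $h$-smooth and $g$-Lipschitz. Put $q=\lfloor\log_2(T/\tau)\rfloor$ and*

$$\Lambda=(3q+4)g^2+3g\sqrt{d/T}+g^2/(h\tau).$$

*Then*

$$\log\mathbb E\,e^{\mu\Delta\bar u(X_T)}\le\mu\Lambda\qquad\text{for }0\le\mu\le1/(128h).\tag{3}$$

*Proof.* Put $\nu=4\mu\le1/(32h)$. All derivatives of $\bar u$ are evaluated at $X_T$.

*Step 1: from curvature to correlation.* Use the window of $\tau$ steps ending at $T$, and put $A=\langle W,\nabla\bar u\rangle/\tau$. Let $V=-\nu\nabla\bar u$, so that $DV=-\nu\nabla^2\bar u\,J_T$. Lemma C.3 gives $\|J_T-I\|\le1/4$. Since $0\preceq\nabla^2\bar u\preceq hI$,

$$-\operatorname{tr}DV\ge\tfrac34\nu\Delta\bar u,\qquad\|DV\|_F^2\le\nu^2h\Delta\bar u\le\tfrac14\nu\Delta\bar u.$$

Lemma C.2 now gives

$$\log\mathbb E\exp\big(\tfrac\nu2\Delta\bar u-\nu A\big)\le\nu^2g^2/(2\tau).\tag{4}$$

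*Step 2: longer windows.* For $0\le i\le q$, put $\tau_i=2^i\tau$ and $Z_i=(X_T-X_{T-\tau_i})/\tau_i$. Let $W'$ be the sum of the $\tau_q$ noise vectors ending at $T$, and note that $\tau_q>T/2$. All gradients have norm at most $g$, so

$$A\le\sum_{i<q}A_i+A_*+2g^2,\qquad A_i=\langle Z_i-Z_{i+1},\nabla\bar u\rangle,\quad A_*=g\|W'\|/\tau_q.$$

Fix $i<q$. Let $\mathbb P^0$ be the law of the path up to time $T$ when the gradients of its last $2\tau_i$ steps are removed. Under $\mathbb P^0$, the vector $Z_i-Z_{i+1}$ is $\mathcal N(0,I/(2\tau_i))$ and is independent of $X_T$. Therefore $\mathbb E^0e^{2\tau_iA_i}\le e^{\tau_ig^2}$.

Integrating the Gaussian likelihood ratios one step at a time gives $\mathbb E^0(d\mathbb P/d\mathbb P^0)^2\le e^{2\tau_ig^2}$. By Cauchy–Schwarz, $\mathbb Ee^{\tau_iA_i}\le e^{3\tau_ig^2/2}$. By Jensen's inequality,

$$\log\mathbb Ee^{\lambda A_i}\le\tfrac32\lambda g^2\qquad(0\le\lambda\le\tau_i).$$

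*Step 3: combining the windows.* Gaussian concentration gives $\log\mathbb Ee^{2\nu A_*}\le2\nu g\sqrt{d/\tau_q}+2\nu^2g^2/\tau_q$. If $q\ge1$, then $\tau\ge1/(8h)\ge4\nu$, so $2^{i+2}\nu\le\tau_i$. Apply Hölder's inequality with exponent $2^{i+2}$ for $A_i$ and exponent $2$ for $A_*$:

$$\log\mathbb Ee^{\nu A}\le\nu\big[(\tfrac32q+2)g^2+g\sqrt{2d/T}+\nu g^2/\tau\big].$$

Combining this with (4) by Cauchy–Schwarz,

$$\log\mathbb Ee^{\nu\Delta\bar u/4}\le\tfrac\nu4\big[(3q+4)g^2+2g\sqrt{2d/T}+3\nu g^2/\tau\big]\le\mu\Lambda.\qquad∎$$

### C.3 Privacy of the Last Sample

Put $\bar u=(u+u')/2$. Inequality (3) always holds with $\Lambda=hd$. For Lipschitz losses, it also holds with the value from Lemma C.4. Fix either choice and set

$$v=64(g^2/\tau+h\Lambda).$$

It suffices to prove $D_\alpha(P\|P')\le\alpha v$. Interpolate the last loss as $u_N=(1-\theta)u+\theta u'$. Then $\partial X_N/\partial\theta=s$, where $s=(\nabla u-\nabla u')(X_T)$.

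**Lemma C.5.** *For each $\theta\in[0,1]$, there is a random variable $S$ with the following properties.*

1. *$\mathbb E\langle\nabla\varphi(X_N),s\rangle=\mathbb E[\varphi(X_N)S]$ for every bounded smooth $\varphi$ with bounded gradient.*
2. *$\log\mathbb Ee^{\lambda S}\le\lambda^2v$ for $|\lambda|\le1/(100h)$.*

*Proof.* *Step 1: construction.* Let $J^{(k)}_t$ be the Jacobians for the window of $k$ steps ending at $N$. For $1\le l<k$, put $B_{k,l}=H_{N-l+1}J^{(k)}_{N-l}$. This matrix is $\mathcal F_{N-l}$-measurable and has norm at most $h$. Lemma C.3 says that $I=J_N^{(k)}+\sum_{l<k}B_{k,l}$. So for every bounded $\mathcal F_{N-k}$-measurable matrix $M$, Stein's lemma gives

$$\mathbb E\langle\nabla\varphi,Ms\rangle=\mathbb E[\varphi\,\partial_k^*(Ms)]+\sum_{l<k}\mathbb E\langle\nabla\varphi,B_{k,l}Ms\rangle.$$

The matrix $B_{k,l}M$ is constant under the conditioning for the window of length $l$. We can therefore apply the same identity to each remainder, and no Hessian is ever differentiated. Starting from $k=\tau$ and $M=I$, we obtain property 1 with

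$$S=\sum_\kappa Y_\kappa,\qquad Y_\kappa=\partial^*_{k_r}\big(B_{k_{r-1},k_r}\cdots B_{k_0,k_1}s\big).$$

The sum is over chains $\kappa=(\tau=k_0>k_1>\dots>k_r\ge1)$ with $r\ge0$.

*Step 2: one term.* Let $M$ be $\mathcal F_{N-k}$-measurable with $\|M\|\le1$, and let $|\lambda|\le1/(32h)$. The field $V=2\lambda Ms$ has Jacobian $2\lambda M(\nabla^2u-\nabla^2u')(X_T)J_T^{(k)}$. Both Hessians lie between $0$ and $hI$, so

$$\|DV\|\le\tfrac12,\qquad\|V\|^2\le16\lambda^2g^2,\qquad\|DV\|_F^2\le8\lambda^2h\,\Delta\bar u(X_T).$$

We have $8\lambda^2h\le1/(128h)$. Lemma C.2, Cauchy–Schwarz and (3) therefore give

$$\log\mathbb Ee^{\lambda\partial_k^*(Ms)}\le\tfrac12\log\mathbb E\exp\big(8\lambda^2g^2/k+8\lambda^2h\Delta\bar u(X_T)\big)\le4\lambda^2(g^2/k+h\Lambda).$$

Hence $\log\mathbb Ee^{\lambda Y_\kappa}\le\lambda^2a_\kappa^2$ for $|\lambda|\le1/b_\kappa$, where

$$a_\kappa=2h^r\big(g/\sqrt{k_r}+\sqrt{h\Lambda}\big),\qquad b_\kappa=32h^{r+1}.$$

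*Step 3: summation.* We have $\sum_\kappa h^r=(1+h)^{\tau-1}\le1.3$. The chains ending at a given $k<\tau$ contribute $h(1+h)^{\tau-k-1}\le1.3h$ to this sum. Consequently,

$$\sum_\kappa h^r/\sqrt{k_r}\le\tau^{-1/2}+2.6h\sqrt\tau\le2\tau^{-1/2}.$$

It follows that $a:=\sum a_\kappa\le4(g/\sqrt\tau+\sqrt{h\Lambda})$ and $b:=\sum b_\kappa\le42h$. Apply Hölder's inequality with weights $\omega_\kappa=\frac12(a_\kappa/a+b_\kappa/b)$. For $|\lambda|\le1/(2b)$, we have $|\lambda|/\omega_\kappa\le1/b_\kappa$, so

$$\log\mathbb Ee^{\lambda S}\le\lambda^2\sum_\kappa a_\kappa^2/\omega_\kappa\le2\lambda^2a^2\le\lambda^2v.\qquad∎$$

*Proof of Proposition C.1.* We follow the interpolation argument of [7]. Let $\varphi$ be smooth, with bounded gradient and with values between two positive constants. Put

$$p=1+\frac\theta{\alpha-1},\qquad\Phi(\theta)=\frac1p\log\mathbb E\varphi(X_N)^p,\qquad Y=\frac{\varphi(X_N)^p}{\mathbb E\varphi(X_N)^p}.$$

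Let $\lambda=p(\alpha-1)\le\alpha$. Property 1 of Lemma C.5 gives

$$\Phi'(\theta)=\frac1{p\lambda}\big(\mathbb E[Y\log Y]+\lambda\mathbb E[YS]\big).$$

The Gibbs variational inequality and property 2 give $-\lambda\mathbb E[YS]\le\mathbb E[Y\log Y]+\lambda^2v$. Thus $\Phi'\ge-(\alpha-1)v$. Integrating over $\theta\in[0,1]$,

$$\mathbb E_P\varphi\le e^{(\alpha-1)v}\|\varphi\|_{L^{\alpha/(\alpha-1)}(P')}.$$

By approximation, this holds for all bounded measurable $\varphi\ge0$. Duality gives $\|dP/dP'\|_{L^\alpha(P')}\le e^{(\alpha-1)v}$, which is $D_\alpha(P\|P')\le\alpha v$. ∎

### C.4 Privacy Across $K$ Epochs

We prove Theorem 3.1(a) and the upper bound in Theorem 3.2. By quasi-convexity, we may fix all permutations. Replacing $\alpha$ by $\max\{\alpha,2\}$, we may assume $2\le\alpha\le1/(200h)$.

Let $P$ and $P''$ be the output laws on adjacent datasets $\mathsf D$ and $\mathsf D'$. Let $P'$ be the law obtained by using $\mathsf D$ in the first $K-1$ epochs and $\mathsf D'$ in the last.

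**Earlier epochs.** This part is the known multi-epoch PABI argument. Merge each intermediate proximal step with the next gradient step. The runs defining $P'$ and $P''$ differ in at most one step of each epoch $k<K$, by at most $2g$. In Theorem B.1, spread that difference evenly over the $n$ steps of epoch $k+1$. For every order $\alpha'>1$, this gives

$$\max\{D_{\alpha'}(P'\|P''),\,D_{\alpha'}(P''\|P')\}\le2\alpha'(K-1)g^2/n.\tag{5}$$

**The last epoch.** To compare $P$ with $P'$, condition on their common starting point for the last epoch. If the differing sample is not used, the laws agree. Otherwise it is used at some step $j\le n_d$, and Theorem B.1 gives

$$D_{2\alpha}(P\|P')\le\frac{4\alpha g^2}{n-j+1}\le\frac{4\alpha g^2}m.$$

If $j\le n/2$, the middle expression is at most $8\alpha g^2/n$. If $j>n/2$, we also apply Proposition C.1 with $N=j$, treating the later steps as post-processing. In both cases, we take the smaller bound and combine it with (5) through (2). ∎

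## Appendix D. Proof of the Lower Bounds

**Setup.** Every instance starts at $0$. The dataset $\mathsf D$ consists of identical samples, and $\mathsf D'$ changes the sample used at step $n_d$. We bound the divergence of the output on $\mathsf D'$ from the output on $\mathsf D$. All public losses are zero.

**Roadmap.** Section D.1 reduces the problem to one epoch. Sections D.2 and D.3 give the curvature and contraction terms of Theorem 3.1(b). Section D.4 treats Theorem 3.2.

### D.1 Useful Lemmas

First take $\psi=0$ and zero losses in $\mathsf D$, and change one loss to $gx_1$. The outputs are Gaussians with covariance $nKI$ and means $Kg$ apart. Therefore

$$\mathsf{RDP}(\alpha)\ge\alpha Kg^2/(2n).\tag{6}$$

**Lemma D.1.** *$\mathsf{RDP}(\alpha)$ is at least the divergence produced by one unregularized epoch started at $0$.*

*Proof.* Take $\psi=\frac\mu2\|x\|^2$. The proximal step is the bijection $x\mapsto x/(1+n\eta\mu)$, so removing the final one does not change the divergence. As $\mu\to\infty$, the starting point of the last epoch tends to $0$ almost surely on both datasets. The claim follows from lower semicontinuity. ∎

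**Lemma D.2.** *If $\mathrm{TV}(P,Q)\ge t$ and $1<\alpha\le1/t$, then $D_\alpha(P\|Q)\ge\alpha t^2/8$.*

*Proof.* We may assume $P\ll Q$. Put $\zeta=dP/dQ-1$ and $F(z)=(1+z)^\alpha-1-\alpha z$. The function $F$ is nonnegative and convex on $[-1,\infty)$, and it is increasing on $[0,\infty)$. Also $F''\ge\alpha(\alpha-1)/2$ on $[0,1]$. Since $\mathbb E_Q\zeta_+\ge t$,

$$e^{(\alpha-1)D_\alpha}-1=\mathbb E_QF(\zeta)\ge\mathbb E_QF(\zeta_+)\ge F(t)\ge\alpha(\alpha-1)t^2/4.$$

Now use $\log(1+x)\ge x/2$ on $[0,1]$. ∎

### D.2 The Curvature Term

For every $k\ge1$, there is a binary linear code of length $k$ with minimum distance at least $k/4$ and at least $e^{k/8}$ words. This is the Gilbert–Varshamov bound. Indeed, every binary word is within distance less than $k/4$ of a maximal such code, and by Hoeffding's inequality each such ball contains at most an $e^{-k/8}$ fraction of all words.

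Identify the code with a set $\mathcal C\subset\{\pm k^{-1/2}\}^k$ of unit vectors. Distinct words have inner product at most $1/2$. Define

$$U(x)=\log\sum_{a\in\mathcal C}e^{\langle a,x\rangle},\qquad w_a(x)=e^{\langle a,x\rangle-U(x)},\qquad\beta=3200\log|\mathcal C|\in[400k,\,3200k].$$

The gradient $\bar a=\nabla U$ and the Hessian $H=\nabla^2U$ are the mean and covariance of a word drawn with probabilities $w_a$. In particular, $\operatorname{tr}H=1-\|\bar a\|^2$, and $U$ is convex, 1-Lipschitz and 1-smooth.

**Lemma D.3.** *There is a universal $\gamma\in(0,1/80]$ with the following property. Let $0<\theta,b\le\gamma$. Let $X\sim\mathcal N(0,(\beta-\theta^2)I_k)$ and $Z\sim\mathcal N(0,I_k)$ be independent, and put $W=X+\theta Z$. Then the laws of $W$ and $W-b\nabla U(X)$ have total variation distance at least $\gamma b$.*

*Proof.* The test statistic is $\varphi=\|\nabla U\|^2\in[0,1]$. Its gradient $2H\bar a$ has norm at most $2$. For a unit vector $y$,

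$$|y^\top\nabla^2\varphi\,y|=\Big|2\|Hy\|^2+2\sum_aw_a\langle a-\bar a,y\rangle^2\langle a-\bar a,\bar a\rangle\Big|\le6.$$

In Steps 1–3, all functions are evaluated at $W\sim\mathcal N(0,\beta I_k)$, and $w=\max_aw_a$.

*Step 1: one word often dominates.* The inner-product bound gives $\|\bar a\|^2\le\frac12(1+\sum_aw_a^2)\le\frac12(1+w)$. By Stein's lemma,

$$\frac{\mathbb E(1-w)}2\le\mathbb E\operatorname{tr}H=\frac{\mathbb E\langle W,\bar a\rangle}\beta\le\frac{\mathbb E\max_a\langle W,a\rangle}\beta\le\sqrt{\frac{2\log|\mathcal C|}\beta}=\frac1{40}.$$

Markov's inequality gives $\mathbb P(w\ge0.9)\ge1/2$.

*Step 2: $W$ is often near a boundary between words.* The sets $\{w_a>0.7\}$ are disjoint. They have equal probability, because flipping signs according to codewords preserves the Gaussian law and permutes $\mathcal C$ transitively. So each has probability at most $1/|\mathcal C|$.

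Put $F_a=\min\{1,5(w_a-0.7)_+\}$. Jensen's inequality on its support gives $\operatorname{Ent}(F_a^2)\ge\mathbb EF_a^2\cdot\log|\mathcal C|$. Also,

$$\|\nabla w_a\|=w_a\|a-\bar a\|\le2w_a(1-w_a)\le\tfrac12.$$

Let $E=\{0.7<w<0.9\}$. Summing the log-Sobolev inequality over $a$ and using Step 1,

$$\tfrac12\log|\mathcal C|\le\sum_a\operatorname{Ent}(F_a^2)\le2\beta\,(5/2)^2\,\mathbb P(E).$$

Hence $\mathbb P(E)\ge1/80000$.

*Step 3: on $E$, the gradient step decreases the statistic.* Let $a$ be the heaviest word, and write $\bar a=wa+(1-w)z$. Then $\|z\|\le1$ and $\langle a,z\rangle\le1/2$. On $E$,

$$\langle a-\bar a,\bar a\rangle=(1-w)\big[w-(2w-1)\langle a,z\rangle-(1-w)\|z\|^2\big]\ge\tfrac12(1-w)(2w-1)\ge0.04.$$

So $\bar a^\top H\bar a\ge w\langle a-\bar a,\bar a\rangle^2\ge10^{-3}$ on $E$. This quantity is nonnegative everywhere. Therefore, for a small universal $\gamma$,

$$\mathbb E\langle\nabla\varphi(W),\nabla U(W)\rangle=2\,\mathbb E\,\bar a^\top H\bar a\ge6\gamma.$$

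*Step 4: the effect survives the later noise.* Co-coercivity of $\nabla U$ and Stein's lemma give

$$\mathbb E\|\nabla U(W)-\nabla U(X)\|^2\le\mathbb E\langle\nabla U(W)-\nabla U(X),\theta Z\rangle=\theta^2\,\mathbb E\operatorname{tr}H(W)\le\theta^2.$$

By Taylor's theorem,

$$\mathbb E\varphi(W)-\mathbb E\varphi(W-b\nabla U(X))\ge b\,\mathbb E\langle\nabla\varphi(W),\nabla U(X)\rangle-3b^2\ge b(6\gamma-2\theta-3b)\ge\gamma b.\qquad∎$$

**Lemma D.4.** *Under the hypotheses of Theorem 3.1, for IG,*

$$\mathsf{RDP}(\alpha)\gtrsim\alpha\min\{g^2/m,\ hg\sqrt{d/n},\ g^2d/n\}.$$

*Proof.* Put

$$k_*=\min\left\{\frac{\gamma^2n}{3200m},\ \frac{h\sqrt{nd}}g,\ d\right\}.$$

We must show $\mathsf{RDP}(\alpha)\gtrsim\alpha g^2k_*/n$. If $k_*<1$, this follows from (6). Otherwise, set

$$k=\lfloor k_*\rfloor,\qquad r=\lfloor d/k\rfloor\ge\frac d{2k},\qquad\ell=\sqrt{n/\beta},\qquad b=\frac{\gamma g}{\ell\sqrt r}.$$

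Then $b\le80\gamma gk/\sqrt{nd}\le80\gamma h\le\min\{h,\gamma\}$.

Choose $r$ disjoint blocks $x^{[1]},\dots,x^{[r]}$ of $k$ coordinates each. Let all losses in $\mathsf D$ be zero, and let the changed loss be

$$u(x)=b\ell^2\sum_{i=1}^rU(x^{[i]}/\ell).$$

This loss is convex, $b$-smooth and $\gamma g$-Lipschitz, so it is allowed.

There are $n-m$ noise vectors before its gradient is computed, and $m$ afterwards. After division by $\ell$, the output blocks of one epoch are thus independent copies of the pair in Lemma D.3, with $\theta^2=m\beta/n\le\gamma^2$. Lemmas D.1–D.3 and additivity give

$$\mathsf{RDP}(\alpha)\ge\frac{r\alpha\gamma^2b^2}8=\frac{\alpha\gamma^4g^2\beta}{8n}\gtrsim\frac{\alpha g^2k_*}n.\qquad∎$$

### D.3 The Contraction Term

**Lemma D.5.** *Under the hypotheses of Theorem 3.1, for IG, $\mathsf{RDP}(\alpha)\gtrsim\alpha\min\{g^2/m,\ hg^2,\ g^4\}$.*

*Proof.* We use one coordinate and one epoch. Put $g_0=g/2$ and $b=\min\{h,g_0^2\}$. Every loss in $\mathsf D$ is the Huber function whose derivative is $bx$ clipped to $[-g_0,g_0]$. The changed loss has an additional term $-g_0x$. The two outputs are $Y$ and $Y+g_0$, where $Y=X_{n_d}+\mathcal N(0,m-1)$ is symmetric and $X_t$ denotes the run on $\mathsf D$.

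*Step 1: concentration.* Fix $0<\lambda\le g_0$. Put $\Psi(x)=\cosh(\lambda x)-1$ and $\omega=e^{\lambda^2/2}$. A gradient step never increases $|x|$, and it decreases $|x|$ by at least $\lambda$ when $|x|\ge\lambda/b$. Since $\Psi'/\Psi\ge\lambda$ on $(0,\infty)$, the value of $\Psi$ after a gradient step from $x$ is at most

$$\omega^{-2}\Psi(x)+(1-\omega^{-2})\Psi(\lambda/b).$$

Also $\mathbb E\Psi(y+\xi)=\omega\Psi(y)+\omega-1$. Induction from $X_0=0$ now gives $\mathbb E\Psi(X_t)\le(\omega+1)\Psi(\lambda/b)+\omega$. Equivalently,

$$\mathbb E\cosh(\lambda X_t)\le(\omega+1)\cosh(\lambda^2/b)\le2e^{3\lambda^2/(2b)}.$$

For $\lambda^2\ge b$, this is at most $e^{8\lambda^2/b}$. For $\lambda^2<b$, use that $\Psi(x)/\lambda^2$ increases with $\lambda$, and compare with $\lambda=\sqrt b$. This gives $\mathbb E\cosh(\lambda X_t)\le1+8\lambda^2/b$. Hence $\chi(\lambda)=\log\mathbb Ee^{\lambda Y}$ satisfies

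$$0\le\chi(\lambda)\le v\lambda^2/2\quad\text{on }[0,g_0],\qquad v=16/b+m.$$

*Step 2: divergence.* Put $D=D_\alpha(Y+g_0\|Y)$ and $p=\alpha/(\alpha-1)$. Hölder's inequality applied to $e^{\lambda x/p}$ gives

$$g_0-\frac D\lambda\le\frac{\chi(\lambda)}\lambda-\frac{\chi(\lambda/p)}{\lambda/p}.$$

Let $\lambda_0=\lfloor\alpha\rfloor g_0/v\le g_0$. Sum this inequality over $\lambda=\lambda_0p^{-i}$ for $0\le i<\lfloor\alpha\rfloor$. All these values are at least $\lambda_0/e$, and the right side telescopes. We obtain

$$\lfloor\alpha\rfloor(g_0-eD/\lambda_0)\le v\lambda_0/2=\lfloor\alpha\rfloor g_0/2.$$

So $D\ge g_0\lambda_0/(2e)\gtrsim\alpha g^2/v$, and Lemma D.1 completes the proof. ∎

*Proof of Theorem 3.1(b).* Put $\Lambda_0=\max\{g^2,g\sqrt{d/n}\}$. Lemmas D.4 and D.5 give

$$\mathsf{RDP}(\alpha)\gtrsim\alpha\min\{g^2/m,\ h\Lambda_0,\ \Lambda_0^2\}.$$

If $\Lambda_0\ge h/2$, this and (6) prove the claim. Otherwise, the minimum in the definition of $R_{\rm Lip}$ is less than $h^2\le R_{\rm Lip}/2$, and (6) alone suffices. ∎

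### D.4 Bounded Sensitivity

We prove the lower bound in Theorem 3.2. By (6), we may assume $m\le n/2$. By Lemma D.1, it is enough to consider one epoch.

Let every loss in $\mathsf D$ be $u_0=\frac h4\|x\|^2$, and put $a=1-h/2$. Before step $n_d$, the coordinates are independent centered Gaussians with variance $V=\sum_{i=0}^{n-m-1}a^{2i}\le2/h$.

Changing one loss to $u_0+gx_1$ gives divergence at least $\alpha g^2/(2(V+m))\gtrsim\alpha\min\{g^2/m,hg^2\}$. Together with (6), this settles the case $m\ge1/h$.

Now assume $m<1/h$. Then $V\ge ma^{2m}\ge m/4$. Put $\ell=\sqrt m$ and $b=\min\{h/2,\,g/\sqrt{md}\}$, and change the loss to

$$u_0(x)+b\ell^2\sum_{i=1}^d\cos(x_i/\ell).$$

Its Hessian lies between $0$ and $hI$, and its gradient is within $g$ of $\nabla u_0$. The output coordinates are independent copies of

$$Y_b=aX+b\ell\sin(X/\ell)+\ell Z,\qquad X\sim\mathcal N(0,V),\quad Z\sim\mathcal N(0,1),$$

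and $b=0$ gives the output on $\mathsf D$. For $t=b/a\le1$, Taylor's theorem gives $\cos(y+t\sin y)\le\cos y-\frac t2\sin^2y$. Integrating out $Z$,

$$\mathbb E\cos\frac{Y_0}{a\ell}-\mathbb E\cos\frac{Y_b}{a\ell}\ge e^{-1/(2a^2)}\cdot\frac b2\cdot\frac{1-e^{-2V/m}}2\gtrsim b.$$

Lemma D.2 and additivity give $\mathsf{RDP}(\alpha)\gtrsim\alpha db^2\gtrsim\alpha\min\{h^2d,\ g^2/m\}$. This bound, the previous one and (6) together give $\mathsf{RDP}(\alpha)\gtrsim\alpha R_{\rm sen}$. ∎

## Appendix E. Remaining Proofs

*Proof of Proposition 3.3.* (a) For $m=1$, the instance in (6) does not depend on the order. Lemma D.1 holds for random orders with the same proof.

In each one-epoch instance, the law $Q$ on $\mathsf D$ does not depend on the order, since the samples are identical. With probability $1/n$, the changed sample comes last. So the law on $\mathsf D'$ is at least $P/n$ as a measure, where $P$ is the law analyzed in Appendix D. Its divergence from $Q$ is therefore at least $D_\alpha(P\|Q)-\frac\alpha{\alpha-1}\log n$. If $R_{\rm Lip}<2h^2$, the claimed bound is negative and there is nothing to prove.

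(b) With $\psi=0$, the entire run has the form (1). In Section C.4, we may then apply Proposition C.1 with $N=n(K-1)+j\ge nK/2$. Since $hg^2\log(2+Nh)\lesssim Kg^2/n$, the upper bound follows.

For the lower bound, put $\Lambda_0=g\sqrt{d/(nK)}$ and $B=\min\{g^2/m,\,h\Lambda_0,\,\Lambda_0^2\}$. Use the construction of Lemma D.4 with $nK$ in place of $n$. If $k_*<1$, then (6) gives $\mathsf{RDP}(\alpha)\gtrsim\alpha B$. Otherwise, let $P,P',P''$ be as in Section C.4. Lemmas D.2 and D.3, followed by (2) and (5), give

$$c\alpha B\le D_{\alpha/2}(P\|P')\le\tfrac32D_\alpha(P\|P'')+D_{\alpha-1}(P''\|P')\le\tfrac32\mathsf{RDP}(\alpha)+2\alpha Kg^2/n.$$

By (6), the right side is $O(\mathsf{RDP}(\alpha))$. Since $hg^2\le g^2/n$, the case distinction on $\Lambda_0\ge h/2$ finishes the proof as in Theorem 3.1(b). ∎

*Proof of Corollary 4.1.* Write $\mathsf L=\log(1/\delta)$, and let $R$ be $R_{\rm Lip}$ or $R_{\rm sen}$. All orders $1<\alpha\le3\mathsf L/\epsilon$ are admissible. Choose constants $c_1\le1\le C_1$ such that $\mathsf{RDP}(\alpha)\le C_1\alpha R$ always, and $\mathsf{RDP}(\alpha)>c_1\alpha R$ whenever $R\ge2h^2$.

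*Sufficiency.* Suppose $R\le\rho/(6C_1)$, and take $\alpha=1+2\mathsf L/\epsilon$. Then $\mathsf{RDP}(\alpha)\le\epsilon/2$, which implies $(\epsilon,\delta)$-DP.

*Necessity.* Suppose the algorithm is $(\epsilon,\delta)$-DP. We show that $R\lesssim\rho$. We may assume $R\ge\rho$, and then $R\ge2h^2$. Define $\alpha>1$ by

$$8C_1\alpha(\alpha-1)R=\mathsf L.$$

Then $\alpha-1\le\mathsf L/\epsilon$, so the order $2\alpha-1$ is admissible. Choose output laws on adjacent datasets with $D_\alpha(P\|Q)\ge c_1\alpha R$.

Let $E=\{dP/dQ>e^{2\epsilon}\}$. Privacy gives $P(E)\le e^{-\epsilon}P(E)+\delta$, so $P(E)\le2\delta/\epsilon\le2\sqrt\delta$. Splitting on $E$ and using Cauchy–Schwarz,

$$e^{c_1\mathsf L/(8C_1)}\le\mathbb E_P\Big(\frac{dP}{dQ}\Big)^{\alpha-1}\le e^{2\epsilon(\alpha-1)}+\sqrt{P(E)}\;e^{(\alpha-1)D_{2\alpha-1}(P\|Q)}\le e^{2\epsilon(\alpha-1)}+\sqrt2.$$

For $\delta_0$ small enough, this forces $\alpha-1\gtrsim\mathsf L/\epsilon$. Hence $R\le\mathsf L/(\alpha-1)^2\lesssim\rho$.

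Thus privacy holds when $R\le c\rho$ and fails when $R\ge C\rho$. Solving these inequalities for $\sigma=G/g$ gives both parts. In part (a), we use $hg^2\le g^2/n$ to absorb the contraction term. ∎
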